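\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\bl}{\mathbf l}

\begin{document}

\title{Singularities and Minimax Tests of\\ Infinite-Dimensional Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rate at which a nonlinear, infinite-dimensional hypothesis about an $r$-smooth density in $d$ dimensions can be tested. For large hypotheses, entropy bounds give only the estimation rate. We show that the minimax rate is governed by local geometry. Smooth hypotheses, among them all undirected graphical models for positive densities, can be tested at the rate $n^{-r/(2r+d/2)}$ of a simple hypothesis. For hypotheses on the conditional law of a categorical response, singularities of multiplicity $m$ lead to the rate $n^{-r/(2r+d-d/(2m))}$, which we establish up to constants for rank constraints and for a general class of hypersurfaces. At boundaries and cusps no polynomial gain over estimation is possible. Singularities also prevent adaptation to smoothness, in the manner known from $L^2$-confidence sets.
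\end{abstract}

\section{Introduction}

A simple hypothesis about an $r$-smooth density on $[0,1]^d$ can be tested in $L^2$ at the rate $n^{-r/(2r+d/2)}$, which is faster than the estimation rate $n^{-r/(2r+d)}$; see \cite{I93, GN16}. Structural hypotheses are rarely simple. Conditional independence, or the presence of a given number of latent classes, leaves whole functions unspecified and constrains the density nonlinearly. Tests of infinite-dimensional hypotheses also underlie the theory of adaptive confidence sets, and for this purpose Bull and Nickl \cite[Proposition 2]{BN13} constructed a test for a general null hypothesis inside a Sobolev ball. Its rate is the larger of the simple testing rate and a rate determined by the metric entropy of the null. If the null has as much entropy as the ball, this is the estimation rate.

In this article we ask when testing such a hypothesis is easier than estimating the density, and by how much. We find infinitely many different minimax rates among hypotheses whose entropies are of the same order. They are determined by the singularities of the hypothesis.

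The following example shows the main phenomena. We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $Y=(Y',Y'')$ is a pair of categorical variables with $k_1$ and $k_2$ levels. The joint density $f$ lies in a H\"older ball $\Sigma(r)=\Sigma(r,B)$ of densities bounded away from zero, defined in Section \ref{setting}. Let $p_f(x)$ be the $k_1\times k_2$ table of conditional probabilities of $Y$ given $X=x$. For a set $S$ of tables consider
\begin{equation}\label{hyp}
H_0: f\in\Sigma(r),\ p_f(x)\in S\ \ \forall x
\qquad\text{against}\qquad
H_1: f\in\Sigma(s),\ \|\dist(p_f,S)\|_2\ge\rho .
\end{equation}
Fix $0<\alpha<1$, and let $\rho_n^*(r,s)$ be the infimum of those $\rho$ for which some test $\Psi_n$ satisfies
\begin{equation}\label{errors}
\sup_{f\in H_0}E_f\Psi_n+\sup_{f\in H_1}E_f(1-\Psi_n)\le\alpha .
\end{equation}
The minimax rate of testing is $\rho_n^*=\rho_n^*(r,r)$.

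\begin{theorem}\label{rank}
Let $r>0$, $1\le m<\min(k_1,k_2)$ and $B>k_1k_2$, and let $S$ be the set of positive probability tables of rank at most $m$. \newline
A) The minimax rate of testing is
$$\rho_n^*\asymp n^{-r/(2r+d-d/(2m))}.$$
B) If $m\ge2$, then $\rho_n^*(r,s)\asymp n^{-r/(2r+d/2)}$ for every $s\ge2r$.
\end{theorem}

For $m=1$ the hypothesis is that $Y'$ and $Y''$ are independent given $X$, and it is no harder to test than a simple one. For $m=2$ it says that they are independent given $X$ and one unobserved binary variable \cite{CR93}, and the rate is $n^{-r/(2r+3d/4)}$. As $m$ grows the exponent approaches that of estimation. By Part B, for $m\ge2$ a test that keeps its level over $\Sigma(r)$ gains nothing from smoothness of the alternative beyond $2r$. The same threshold and the same rate occur for the diameter of honest confidence sets in \cite{RV06, BN13}.

Theorem \ref{rank} follows from general results. Theorem \ref{smooth} shows that any hypothesis which can be linearised with a quadratic remainder is testable at the simple rate, with no condition on its entropy. Theorem \ref{upper} gives a test for sets $S$ with singularities of multiplicity at most $m$, and Theorem \ref{lower} gives a lower bound for arbitrary $S$ in terms of its tangents. The two bounds agree for rank constraints and for the hypersurfaces of Theorem \ref{exact}.

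Apart from \cite{BN13}, the closest earlier work treats particular hypotheses. Carpentier \cite{C15} showed that a Sobolev ball can be tested at the simple rate, and hypotheses given by a quadratic functional are studied in \cite{CD13}. Neykov, Balakrishnan and Wasserman \cite{NBW21}, building on \cite{CDKS18}, found minimax tests of conditional independence under Lipschitz conditions in a low-dimensional conditioning variable. Unlike us, they need no lower bound on the density. At the other extreme, Juditsky and Nemirovski \cite{JN02} proved that testing positivity, monotonicity or convexity is nearly as hard as estimation. See \cite{BCG18} for general convex hypotheses and \cite{KMWB25} for norm balls. In finite dimensions, singularities are known to change the limit law of the likelihood ratio statistic \cite{D09}, while the separation rate remains $n^{-1/2}$. To our knowledge their effect on nonparametric rates has not been determined before.

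Section \ref{setting} fixes notation, Section \ref{main} contains the general results, and Section \ref{proofs} contains all proofs.

\section{The Setting}\label{setting}

\subsection{H\"older Classes and Wavelet Estimators}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ on $[0,1]^d\times\{1,\dots,k\}$, with density $f$ relative to the product of Lebesgue and counting measure. The case $k=1$ is ordinary density estimation. We regard $f=(f_1,\dots,f_k)$ as a function from $[0,1]^d$ to $\R^k$. For $r>0$ and $B>k$, the class $\Sigma(r)=\Sigma(r,B)$ consists of the densities whose components take values in $[1/B,B]$ and have H\"older norm of order $r$ at most $B$. We write $|\cdot|$ for Euclidean norms and $\|g\|_\infty=\sup_x|g(x)|$. Constants, including those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or $f$, and all statements are for $n$ large enough.

Let $K_j$ be the projection kernel at resolution $2^{-j}$ of a tensor product Cohen--Daubechies--Vial wavelet basis of sufficient regularity \cite[Chapter 4]{GN16}. It defines an orthogonal projection of rank $O(2^{jd})$, which we apply to each component of $f$, and
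\begin{equation}\label{kernel}
|K_j(x,x')|\le C2^{jd}\,1\{|x-x'|\le C2^{-j}\},\qquad \sup_{f\in\Sigma(r)}\|K_jf-f\|_\infty\le C2^{-jr}.
\end{equation}
We split the sample into a fixed number of subsamples, each of size of order $n$. The \emph{linear estimator} at level $j$ from a subsample is the average over it of $(K_j(\cdot,X_i)1\{Y_i=c\})_{c\le k}$. Its mean is $K_jf$.

Set
$$\varepsilon=n^{-r/(2r+d)},\qquad t=\varepsilon\log n,\qquad 2^{j_0}\asymp n^{1/(2r+d)} .$$
The \emph{pilot} $\hat f$ is the linear estimator at level $j_0$ from the first subsample, with its components truncated to $[1/B,B]$. By (\ref{kernel}) and Bernstein's inequality for its $O(2^{j_0d})$ scaling coefficients,
\begin{equation}\label{pilot}
\sup_{f\in\Sigma(r)}{\Pr}_f\{\|\hat f-f\|_\infty>t\}\to0 .
\end{equation}
These coefficients may be rounded so that $\hat f$ has countably many possible values, which settles all questions of measurability below.

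\subsection{A Scale of Rates}

For integers $q\ge1$ define
$$\delta_q=\delta_q(r)=n^{-r/(2r+d-d/q)} .$$
Thus $\delta_1=n^{-1/2}$, $\delta_2$ is the simple testing rate, and $\delta_q$ increases to $\varepsilon$ as $q\to\infty$. We have
\begin{equation}\label{eta}
\delta_q^q=\varepsilon^qn^{-\eta_q},\qquad \eta_q=\frac{rd}{(2r+d)(2r+d-d/q)},
\end{equation}
and $\eta_q$ is strictly decreasing in $q$. Also $-\log\delta_q^q/\log n=rq^2/((2r+d)q-d)$ is increasing for $q\ge2$, and $2r/(2r+d)>r/(2r+d/2)$. Hence, for every $r>0$ and $q\ge2$,
\begin{equation}\label{compare}
t^{q-j}\delta_j^j=o(\delta_q^q)\quad(1\le j<q),\qquad \delta_j^j\le\delta_q^q\quad(j\ge q),\qquad t^2=o(\delta_2).
\end{equation}

\section{Minimax Tests of Nonlinear Hypotheses}\label{main}

\subsection{Smooth Hypotheses}

Let $\mathcal U$ be the set of measurable functions with values in $[1/B,B]^k$, and let $F$ map $\mathcal U$ into a separable Hilbert space $\mathbb H$. We call $F$ \emph{linearisable} if there are a constant $L$ and linear operators $A_g:L^2\to\mathbb H$ of norm at most $L$ such that
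\begin{equation}\label{lin}
\|F(f)-F(g)-A_g(f-g)\|_{\mathbb H}\le L\|f-g\|_\infty^2\qquad\text{for all }f,g\in\mathcal U .
\end{equation}

\begin{theorem}\label{smooth}
Let $F$ be linearisable, $r>0$ and $0<\alpha<1$. There are a statistic $\hat D$ and a constant $C$, which depends on $F$ only through $L$, such that
$$\sup_{f\in\Sigma(r)}{\Pr}_f\left\{\big|\hat D-\|F(f)\|_{\mathbb H}\big|>C\delta_2\right\}\le\alpha/2 .$$
In particular $F(f)=0$ can be tested against $\|F(f)\|_{\mathbb H}\ge3C\delta_2$ with total error at most $\alpha$.
\end{theorem}

The proof combines linearisation at a pilot, a standard device in functional estimation \cite{BM95}, with the risk estimate of \cite{RV06, BN13}. The error of the pilot enters only through its square, and by (\ref{compare}) this is negligible for every $r$ and $d$.

As an application take $k=1$, and let $\mathcal G$ be a graph on $\{1,\dots,d\}$. The graphical model $\mathcal M(\mathcal G)$ consists of the densities $\exp(\sum_A\phi_A(x_A))$, where $A$ runs over the cliques of $\mathcal G$ and the $\phi_A$ are bounded and measurable. Conditional independence of two groups of coordinates given the remaining ones is a special case.

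\begin{corollary}\label{graph}
If $\mathcal G$ is not complete, then for every $r>0$ the minimax rate for testing $f\in\Sigma(r)\cap\mathcal M(\mathcal G)$ against $f\in\Sigma(r)$, $\inf_{g\in\mathcal M(\mathcal G)}\|f-g\|_2\ge\rho$, is of order $n^{-r/(2r+d/2)}$.
\end{corollary}

Here and in (\ref{hyp}), separation is measured from the structural hypothesis itself. In \cite{BN13} it is measured from a subset of the smoothness ball, so that the smoothness constraint is also under test.

\subsection{Singular Hypotheses}

From now on $k\ge2$. Let $\Delta$ be the open probability simplex in $\R^k$, and let $\mathcal Z=\{z\in\R^k:\sum_cz_c=0\}$. Put $\pi(y)=y/\sum_cy_c$, so that $p_f=\pi(f)$ is the conditional law of $Y$ given $X$. We consider (\ref{hyp}) for a nonempty, relatively closed set $S\subset\Delta$. Derivatives $\nabla^j$ of functions on $\Delta$ are taken along $\mathcal Z$.

\begin{definition}\label{regular}
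A $C^\infty$ map $P:\Delta\to\R^l$ is a \emph{regular equation for $S$ of multiplicity at most $m$} if $S=P^{-1}(0)$, if $\sum_{j=0}^m|\nabla^jP|>0$ everywhere, and if on each compact subset of $\Delta$
\begin{equation}\label{loj}
\dist(y,S)^j\,|\nabla^jP(y)|\le C|P(y)|,\qquad j=1,\dots,m .
\end{equation}
\end{definition}

Condition (\ref{loj}) says that wherever the Taylor coefficients of $P$ leave room for a nearby zero, there is one. It fails for the cusp $v^2=u^3$ along the negative $u$-axis. For scalar $P$, the \emph{leading form} at a zero is the nonzero homogeneous term of lowest degree in the Taylor expansion there.

\begin{proposition}\label{examples}
A regular equation of multiplicity at most $m$ is given by: \newline
a) any smooth $P$ whose derivative is surjective at its zeros, with $m=1$; \newline
b) any smooth scalar $P$ which has, at each zero, a leading form $G$ of degree at most $m$ with $\nabla G(z)\ne0$ for all $z\ne0$; \newline
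c) $P_1\otimes P_2$, for $S_1\cup S_2$, if each $P_i$ is a regular equation for $S_i$ of multiplicity at most $m_i$ and $m=m_1+m_2$; \newline
d) the vector of all minors of size $m+1$, for the set $S$ of Theorem \ref{rank}.
\end{proposition}

\begin{theorem}\label{upper}
If $S$ has a regular equation of multiplicity at most $m$, then $\rho_n^*\lesssim\delta_{2m}$ for every $r>0$. This remains true with the $L^{2m}$-norm in place of the $L^2$-norm in (\ref{hyp}).
\end{theorem}

The test estimates a weighted integral of $|P(p_f)|^2$, and there are two difficulties. First, $|P|$ grows much faster away from the regular points of $S$ than away from the singular ones, so the noise from the former can hide a signal at the latter. We remove this effect with a weight computed from the pilot. Second, the pilot locates $f(x)$ only to within $\varepsilon$, which is far larger than the separation we seek. We therefore need to estimate integrals of degree $q$ in $f-\hat f$ with error $\delta_q^q$, although they may be as large as $\varepsilon^q$. Proposition \ref{poly} below does this for arbitrary bounded weights and without logarithmic loss. It uses different resolutions for different factors, an idea taken from the estimation of integrated powers of a density in \cite{KP96, TLRV08}. For even $q$, the rate $\delta_q$ is known from the estimation of the $L^q$-norm \cite{LNS99}.

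\subsection{Lower Bounds and Exact Rates}

Fix $y_0\in S$. In the rest of this section $B$ is so large that all coordinates of $y_0$ exceed $1/B$. We call $z\in\mathcal Z$
\begin{itemize}
\item a \emph{tangent of order} $a\in\mathbb N$ if some $C^\infty$ arc $\gamma_z:[0,\tau_0)\to S$ satisfies $\gamma_z(\tau)=y_0+\tau^az+O(\tau^{a+1})$;
\item a \emph{straight tangent} if $y_0+\tau z\in S$ for all small $\tau\ge0$;
\item \emph{transversal} if $\liminf_{\tau\downarrow0}\dist(y_0+\tau z,S)/\tau>0$.
\end{itemize}

\begin{theorem}\label{lower}
Let $V$ be an affine subspace of $\mathcal Z$ that contains a transversal vector and a set $T$ of tangents of order $a$. Let $m\ge1$, and suppose that every nonzero, nonnegative polynomial on $V$ which vanishes on $T$ has degree at least $2m$. If $r\ge ad/2$, or if $r>0$ and the tangents in $T$ are straight, then $\rho_n^*\gtrsim\delta_{2m}$. This remains true with the $L^1$-norm in place of the $L^2$-norm in (\ref{hyp}).
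\end{theorem}

The proof uses priors with matching moments, as in \cite{LNS99, JN02}. The tangents determine how many moments can be matched. Together with Theorem \ref{upper} this gives the following rates.

\begin{theorem}\label{exact}
A) Let $S$ have a scalar regular equation of multiplicity at most $m$. Suppose that its leading form at $y_0$ has degree $m$ and is a product of pairwise non-proportional irreducible real polynomials, each of which takes both signs. Then, for $r\ge d/2$,
$$\rho_n^*\asymp n^{-r/(2r+d-d/(2m))} .$$
B) Let $S$ have a tangent $z$ of order $a$ at $y_0$ such that $-z$ is transversal. Then, for $r\ge ad/2$,
$$\rho_n^*=n^{-r/(2r+d)+o(1)} .$$
\end{theorem}

The condition on the factors in Part A ensures that the multiplicity of the equation is visible in the real set $S$. By Proposition \ref{examples}, Part A covers nodes, conical points, and unions of $m$ smooth hypersurfaces that pass through a common point with distinct tangent planes. For instance, the hypothesis that for each $x$ at least one of two such constraints holds has the rate $n^{-r/(2r+3d/4)}$, although each constraint alone has the rate $n^{-r/(2r+d/2)}$. The rates in Theorems \ref{rank}A and \ref{exact}A are the same for every $L^p$-separation with $1\le p\le2m$.

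Part B applies to inequality constraints with a smooth boundary, where $a=1$, in agreement with \cite{JN02}. It also applies to the cusp, where $a=2$. So a single polynomial equality can be nearly as hard to test as the density is to estimate, and (\ref{loj}) cannot be dropped from Theorem \ref{upper}.

These results do not classify all singularities. When two smooth branches of $S$ are tangent to each other, for example, they show only that $\delta_2\lesssim\rho_n^*\lesssim\delta_4$.

\subsection{Adaptation to Smoothness}

Tests of a simple hypothesis can adapt to smoothness at the price of a power of $\log\log n$ \cite{S96}. Near a singularity, however, a rough function with values in $S$ can have local averages well outside $S$. It then imitates a smooth alternative.

\begin{theorem}\label{adapt}
A) For every $S$, $r>0$ and $s\ge2r$ we have $\rho_n^*(r,s)\lesssim\delta_2(r)$. \newline
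B) Suppose that some convex combination of tangents of order one at $y_0$ is transversal. If $r\ge d/4$, or if $r>0$ and these tangents are straight, then $\rho_n^*(r,s)\gtrsim\delta_2(r)$ for every $s\ge r$. For each $n$ the bound holds against a single alternative that is constant in $x$.
\end{theorem}

The geometric condition in Part B holds in Theorems \ref{rank} and \ref{exact}A whenever $m\ge2$. Since $\delta_{2m}(s)$ is polynomially smaller than $\delta_2(r)$ for $s>(2-1/m)r$, no test that keeps its level over $\Sigma(r)$ can be rate-optimal for such $s$. We leave open the exact order of $\rho_n^*(r,s)$ for $r<s<2r$.

\section{Proofs}\label{proofs}

\subsection{Polynomial Functionals of a Residual}

\begin{proposition}\label{poly}
Let $q\ge1$ and $c_1,\dots,c_q\in\{1,\dots,k\}$. Let $\hat f\in\mathcal U$ and a measurable $w:[0,1]^d\to[-1,1]$ be nonrandom, and put
$$I=\int w(x)\prod_{i=1}^q(f-\hat f)_{c_i}(x)\,dx .$$
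There is an estimator $\hat I$, based on $q$ subsamples, such that $E_f(\hat I-I)^2\le C\delta_q^{2q}$ for all $f\in\Sigma(r)$ with $\|f-\hat f\|_\infty\le t$. The constant does not depend on $\hat f$ or $w$.
\end{proposition}

\begin{proof}
For $q=1$ take the sample mean of $w(X)1\{Y=c_1\}$ and subtract $\int w\hat f_{c_1}$. Now let $q\ge2$.

1) \emph{Decomposition.} Write $f-\hat f=\sum_{l\ge0}g_l$, where
$$g_0=K_{j_0}f-\hat f,\qquad g_l=(K_{j_0+l}-K_{j_0+l-1})f\quad(l\ge1).$$
By (\ref{kernel}), $\|g_0\|_\infty\lesssim\varepsilon\log n$ and $\|g_l\|_\infty\lesssim\varepsilon2^{-lr}$ for $l\ge1$. For $\bl=(l_1,\dots,l_q)\in\mathbb N_0^q$ put $|\bl|=\sum_il_i$. Let $\Lambda_\bl=(\log n)^q$ if some $l_i$ is zero, and $\Lambda_\bl=1$ otherwise. Then $I=\sum_\bl I_\bl$, where
\begin{equation}\label{size}
I_\bl=\int w\prod_ig_{l_i,c_i},\qquad |I_\bl|\lesssim\Lambda_\bl\,\varepsilon^q2^{-r|\bl|}.
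\end{equation}

2) \emph{Estimation of one term.} In the $i$th factor of $I_\bl$, replace each $K_jf$ by the linear estimator from the $i$th subsample. This gives
$$\hat I_\bl=\int w\prod_i(g_{l_i,c_i}+\xi_i),$$
where $\xi_1,\dots,\xi_q$ are independent centred random functions. Thus $\hat I_\bl$ is unbiased for $I_\bl$. With $j=j_0+l_i$, the covariance function $\Gamma_i$ of $\xi_i$ satisfies, by (\ref{kernel}) and boundedness of $f$,
$$|\Gamma_i(x,x')|\lesssim n^{-1}\left(2^{jd}1\{|x-x'|\le C2^{-j}\}+1\right).$$
Since $2^{j_0d}/n\asymp\varepsilon^2$, it follows that
\begin{equation}\label{cov}
\|\Gamma_i\|_\infty\lesssim\varepsilon^22^{l_id},\qquad \iint|\Gamma_i|\lesssim n^{-1}.
\end{equation}
Expanding the product gives uncorrelated terms, so
$$\operatorname{Var}\hat I_\bl\le\sum_{\emptyset\ne A\subset\{1,\dots,q\}}\ \prod_{i\notin A}\|g_{l_i}\|_\infty^2\iint\prod_{i\in A}|\Gamma_i| .$$
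For each $A$, apply the second bound in (\ref{cov}) to an index of $A$ at which $l_i$ is largest, and the first bound to the other indices of $A$. The $l_i$ at those other indices sum to at most $|\bl|-\max_{i\le q}l_i$. Therefore
\begin{equation}\label{sd}
(\operatorname{Var}\hat I_\bl)^{1/2}\lesssim\Lambda_\bl\,n^{-1/2}\varepsilon^{q-1}\,2^{d(|\bl|-\max_il_i)/2}.
\end{equation}

3) \emph{Choice of terms.} Let $\theta=d(1-1/q)/2>0$, and define $\lambda\asymp\log n$ by $2^{r\lambda}=n^{\eta_q}$. By (\ref{eta}), $2^{(r+\theta)\lambda}=\varepsilon\sqrt n$, and so
$$\varepsilon^q2^{-r\lambda}=n^{-1/2}\varepsilon^{q-1}2^{\theta\lambda}=\delta_q^q .$$
Put $v=|\bl|-\lambda$ and $u=\max_il_i-|\bl|/q\ge0$. The bounds (\ref{size}) and (\ref{sd}) become
$$\Lambda_\bl\,\delta_q^q\,2^{-rv}\qquad\text{and}\qquad\Lambda_\bl\,\delta_q^q\,2^{\theta v-du/2}.$$
Let $\hat I$ be the sum of the $\hat I_\bl$ over those $\bl$ for which the second bound does not exceed the first. This sum is finite, because $du/2\le\theta|\bl|$ forces $r|\bl|\le(r+\theta)\lambda$ for such $\bl$. By Minkowski's inequality,
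$$\big(E_f(\hat I-I)^2\big)^{1/2}\lesssim\delta_q^q\sum_\bl\Lambda_\bl\,2^{-\max(rv,\ du/2-\theta v)} .$$
The maximum is continuous and positively homogeneous in $(u,v)$, and it is strictly positive when $u\ge0$ and $(u,v)\ne0$. It is therefore at least $c(u+|v|)$. Since $|l_i-|\bl|/q|\le(q-1)u$, it is also at least $c'R_\bl$, where $R_\bl=\max_i|l_i-\lambda/q|$.

If $\Lambda_\bl\ne1$ then $R_\bl\ge\lambda/q\gtrsim\log n$. Hence $\Lambda_\bl\lesssim2^{c'R_\bl/2}$ for all $\bl$. Finally, $\sum_\bl2^{-c'R_\bl/2}$ is bounded uniformly in $\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
1) \emph{Passage to the joint density.} On the box $\mathcal B=[1/B,B]^k$ put $\bar P=P\circ\pi$ and $e(y)=\dist(\pi(y),S)$. The function $e$ is bounded and has a Lipschitz constant $L\ge1$. On each hyperplane $\sum_cy_c=\text{const}$, the map $\bar P$ is a dilation of $P$. So Definition \ref{regular}, compactness and the chain rule give, for $y\in\mathcal B$,
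\begin{equation}\label{cone}
\sum_{j=0}^m|\nabla^j\bar P(y)|\ge c,\qquad e(y)^j|\nabla^j\bar P(y)|\lesssim|\bar P(y)|\quad(0\le j\le m),
\end{equation}
where derivatives are now taken in $\R^k$.

2) \emph{The weight.} For $y,z\in\mathcal B$ define
$$W(y)=\sum_{j=0}^mt^j|\nabla^j\bar P(y)|,\qquad F_y(z)=\frac{t^m\bar P(z)}{W(y)},\qquad Q_y(z)=|F_y(z)|^2 .$$
By (\ref{cone}), $W\gtrsim t^m$. Let $|z-y|\le t$. For $j\le m$, Taylor's formula gives
$$t^j|\nabla^j\bar P(z)|\lesssim W(y)+t^{m+1}\lesssim W(y).$$
Thus $W(z)\lesssim W(y)$, and by symmetry $W(z)\asymp W(y)$. It also follows that $|\nabla^jF_y(z)|\lesssim t^{m-j}$ for $j\le m$. For each fixed $j>m$ we have $|\nabla^jF_y(z)|\lesssim t^m/W(y)\lesssim1$. By Leibniz's rule,
\begin{equation}\label{Qder}
|\nabla^jQ_y(z)|\lesssim t^{(2m-j)_+},\qquad 0\le j\le4m .
\end{equation}
With $b=\min(e(z),t)$, the second part of (\ref{cone}) gives
$$b^mW(z)\le t^m\sum_{j=0}^mb^j|\nabla^j\bar P(z)|\lesssim t^m|\bar P(z)| .$$
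Consequently
\begin{equation}\label{Qlow}
Q_y(z)\gtrsim\min(e(z),t)^{2m}.
\end{equation}

3) \emph{The statistic.} Split the sample into $4m$ parts. Condition on the pilot, and assume that $\|\hat f-f\|_\infty\le t$, as (\ref{pilot}) allows. Set
$$\Phi=\int Q_{\hat f(x)}(f(x))\,dx .$$
Expanding the integrand about $\hat f(x)$ and using (\ref{Qder}), we obtain, in multi-index notation,
$$\Phi=\sum_{|\beta|<4m}\int w_\beta\,(f-\hat f)^\beta+O(t^{4m}).$$
Here the functions $w_\beta$ are determined by $\hat f$, and $\|w_\beta\|_\infty\lesssim t^{(2m-|\beta|)_+}$. The term with $\beta=0$ is known. Estimate the others by Proposition \ref{poly} from the remaining subsamples, and let $\hat\Phi$ be the resulting sum. By (\ref{compare}), its conditional root mean squared error is at most a constant times
$$\sum_{j=1}^{4m-1}t^{(2m-j)_+}\delta_j^j+t^{4m}\lesssim\delta_{2m}^{2m}.$$
So there is a constant $C_1$ such that $|\hat\Phi-\Phi|\le C_1\delta_{2m}^{2m}$ with conditional probability at least $1-\alpha/4$.

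4) \emph{The test.} Reject if $\sup_xe(\hat f(x))>Lt$ or if $\hat\Phi>C_1\delta_{2m}^{2m}$. Under $H_0$ we have $e(f)\equiv0$ and $\Phi=0$, so the type-one error is at most $\alpha/4+o(1)$.

Now let $\|e(f)\|_{2m}\ge\rho$, which holds in particular if $\|e(f)\|_2\ge\rho$. If the first criterion does not reject, then $e(f(x))\le2Lt$ for all $x$. In that case (\ref{Qlow}) gives $\Phi\gtrsim\int e(f)^{2m}\ge\rho^{2m}$. If $\rho$ is a large enough multiple of $\delta_{2m}$, then $\Phi>2C_1\delta_{2m}^{2m}$. The type-two error is then at most $\alpha/4+o(1)$, and (\ref{errors}) follows.
\end{proof}

\subsection{Proof of Proposition \ref{examples}}

\begin{proof}
By compactness it suffices to verify (\ref{loj}) in a neighbourhood of each point of $S$.

a) The implicit function theorem gives $\dist(y,S)\lesssim|P(y)|$ locally.

b) Let $y_1\in S$ have leading form $G$, of degree $q\le m$. As $R\downarrow0$, the functions $P_R(z)=R^{-q}P(y_1+Rz)$ converge to $G$ with all derivatives, uniformly on compact sets. For small $R$, therefore, $|\nabla P_R|\ge c$ on the unit sphere, and the second derivatives of $P_R$ are bounded near it.

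Let $y=y_1+Rz$ with $|z|=1$. If $|P_R(z)|$ is below a small constant, then moving along the line through $z$ in the direction $\pm\nabla P_R(z)$ we meet a zero of $P_R$ within distance $C|P_R(z)|$. In any case $\dist(y,S)\le R$. Together these give $\dist(y,S)\lesssim R|P_R(z)|$. Since $|\nabla^jP(y)|\lesssim R^{q-j}$, we obtain for $1\le j\le m$
$$\dist(y,S)^j|\nabla^jP(y)|\lesssim\dist(y,S)R^{q-1}\lesssim R^q|P_R(z)|=|P(y)| .$$

c) The tensor product of two nonzero vector-valued polynomials is nonzero, so orders of vanishing add. Definition \ref{regular} implies $|P_i|\gtrsim\dist(\cdot,S_i)^{m_i}$ on compact sets. Hence (\ref{loj}) holds for $P_i$ and each fixed $j$, including $j>m_i$. Now apply Leibniz's rule and $\dist(y,S_1\cup S_2)\le\dist(y,S_i)$.

d) Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $y$. The Cauchy--Binet formula gives $|P(y)|\ge\sigma_1\cdots\sigma_{m+1}$. A nonzero partial derivative of order $j$ of a minor of size $m+1$ is, up to sign, a minor of size $m+1-j$. Hence $|\nabla^jP(y)|\lesssim\sigma_1\cdots\sigma_{m+1-j}$. Truncating the singular value decomposition and normalising shows that $\dist(y,S)\lesssim\sigma_{m+1}$ near any point of $S$. This proves (\ref{loj}).

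If all derivatives of $P$ along $\mathcal Z$ of order at most $m$ vanished at some $y\in\Delta$, then by homogeneity so would all partial derivatives of these orders. But the partial derivatives of order $m$ include, up to sign, the entries of $y$, which are positive.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

All our lower bounds use the following standard fact. Take a prior supported on $H_0$ and a prior that gives $H_1$ probability $1-o(1)$. If the two mixture laws of the sample are at total variation distance $D$, then the left side of (\ref{errors}) is at least $1-D-o(1)$ for every test.

\begin{proof}
1) \emph{Matching moments.} Let $z^*\in V$ be transversal, and let $\mathcal P$ be the space of polynomials on $V$ of degree less than $2m$. Since $\mathcal P$ has finite dimension, there is a finite set $T_0\subset T$ such that every member of $\mathcal P$ vanishing on $T_0$ vanishes on $T$. Let $\mu$ be the uniform law on $T_0$, viewed as an element of the dual space $\mathcal P^*$.

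The point masses on $V$ span $\mathcal P^*$, so the convex cone $\mathcal K$ that they generate has nonempty interior. If $\mu$ were a boundary point of $\mathcal K$, a supporting hyperplane would give a nonzero $Q\in\mathcal P$ with $Q\ge0$ on $V$ and $\int Q\,d\mu=0$. This $Q$ would vanish on $T$, contrary to the hypothesis. So $\mu$ is an interior point, and it stays in $\mathcal K$ when a small multiple of the point mass at $z^*$ is subtracted.

We obtain a finitely supported law $\nu$ on $V$, with an atom at $z^*$, whose moments of degree less than $2m$ equal those of $\mu$. Replace both laws by their averages with the point mass at $0$, and put $\gamma_0\equiv y_0$. The moments still agree.

2) \emph{The priors.} Partition $[0,1]^d$ into $N=h^{-d}$ cubes of side $h\asymp n^{-1/(2r+d-d/(2m))}$. Let $\delta=\kappa h^r$, where $0<\kappa<1$ is a small constant. Take a nonzero $C^\infty$ function $\varphi$ with values in $[0,1]$ and compact support in $(0,1)^d$, and let $\varphi_i$ be its rescaled copy on the $i$th cube. For straight tangents take $a=1$ and $\gamma_z(\tau)=y_0+\tau z$. Independently on each cube, set
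\begin{align*}
f&=\gamma_{z_i}(\delta^{1/a}\varphi_i),\quad z_i\sim\mu, &&\text{under the first prior},\\
f&=y_0+\delta\varphi_i^az_i,\quad z_i\sim\nu, &&\text{under the second prior}.
\end{align*}
In both cases $f$ takes values in $\Delta$. So $f$ is a density, $X$ is uniform, and $p_f=f$.

The difference $\gamma_z(\tau)-y_0$ is $\tau^a$ times a smooth function. Hence the derivatives of $f-y_0$ of order $j$ are $O(\delta h^{-j})$, its H\"older norm of order $r$ is $O(\kappa)$, and $f\in\Sigma(r)$ for small $\kappa$. The first prior is supported on $H_0$. Under the second, with probability tending to one, a fixed fraction of the $z_i$ equal $z^*$. Transversality then gives $\|\dist(p_f,S)\|_1\gtrsim\delta$.

3) \emph{The divergence.} Condition on the cubes in which $X_1,\dots,X_n$ fall. These labels have the same law under both priors, and given them, the data in different cubes are independent. Fix a cube that contains $n_i$ observations. Let $R$ be the product of the uniform law on this cube and the law $y_0$. The function $u(x,c)=f_c(x)/y_{0,c}-1$ has mean zero under $R$. Relative to $R^{\otimes n_i}$ the two mixture densities are
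$$Z_\mu=E_\mu\prod_{l\le n_i}(1+u(X_l,Y_l)),\qquad Z_\nu=E_\nu\prod_{l\le n_i}(1+u(X_l,Y_l)).$$
The atom at $0$ gives $Z_\mu\ge1/2$. Put $M_j=E_\nu u^{\otimes j}-E_\mu u^{\otimes j}$. Expanding the products expresses $Z_\nu-Z_\mu$ as a sum of orthogonal terms, one for each nonempty set of observations. So the Kullback--Leibler divergence in this cube is at most
$$\int\frac{(Z_\nu-Z_\mu)^2}{Z_\mu}\,dR^{\otimes n_i}\le2\sum_{j\ge1}\binom{n_i}j\|M_j\|_\infty^2 .$$
We always have $\|M_j\|_\infty\le2(C\delta)^j$. Under the first prior $f-y_0=\delta\varphi_i^az_i+O(\delta^{1+1/a})$. For $j<2m$, Step 1 therefore gives $\|M_j\|_\infty\lesssim\delta^{j+1/a}$, and $M_j=0$ if the tangents are straight.

Now $E\binom{n_i}j\le(n/N)^j/j!$, and $\omega:=n\delta^2/N\asymp\kappa^2N^{-1/(2m)}$ tends to zero. Summing over the cubes, the divergence between the two mixtures is at most a constant times
$$N\omega^{2m}+N\omega\delta^{2/a},$$
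where the second term is absent for straight tangents. The first term is $O(\kappa^{4m})$. If $r\ge ad/2$ then $N\delta^{2/a}\le1$, so the second term tends to zero. For small $\kappa$, Pinsker's inequality shows that no test satisfies (\ref{errors}) at a separation of order $\delta\asymp\delta_{2m}$.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

\begin{proof}
A) The upper bound is Theorem \ref{upper}. For the lower bound let $G=G_1\cdots G_l$ be the factorisation of the leading form. We apply Theorem \ref{lower} with $V=\mathcal Z$, $a=1$ and
$$T=\{z\in\mathcal Z:G(z)=0,\ \nabla G(z)\ne0\}.$$
The function $\tau^{-m}P(y_0+\tau z)$ extends smoothly to $\tau=0$, where it equals $G(z)$. By the implicit function theorem every $z\in T$ is a tangent of order one. By continuity every $z$ with $G(z)\ne0$ is transversal.

We use the following fact \cite[Theorem 4.5.1]{BCR98}: an irreducible real polynomial that takes both signs divides every polynomial vanishing on its real zeros. Fix $i$ and a directional derivative $\partial$ for which $\partial G_i$ is not the zero polynomial. Then $G_i$ does not divide $\partial G_i$. Since the factors are non-proportional, it does not divide $\partial G$ either. If a polynomial $R$ vanishes on $T$, then $R\,\partial G$ vanishes on all real zeros of $G_i$, and so $G_i$ divides $R$.

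Let $Q\ge0$ vanish on $T$. Then $\partial Q$ also vanishes on $T$, so $G_i$ divides both $Q$ and $\partial Q$. Writing $Q=G_iQ_1$, we see that $G_i$ divides $Q_1\partial G_i$, and hence $Q_1$. This holds for each $i$, so $G^2$ divides $Q$. Thus $Q$ is zero or has degree at least $2m$, as required.

If $m\ge2$, this also shows that $T$ spans $\mathcal Z$, since otherwise the square of a nonzero linear form would vanish on it. As $T$ is invariant under multiplication by nonzero scalars, its convex hull is $\mathcal Z$. This justifies the remark after Theorem \ref{adapt}.

B) The test that rejects when $\sup_xe(\hat f(x))>Lt$, in the notation of the proof of Theorem \ref{upper}, shows that $\rho_n^*\lesssim t$ for every $S$. For the lower bound take $V=\R z$ and $T=\{bz:b>0\}$. No nonzero polynomial on $V$ vanishes on $T$, so Theorem \ref{lower} gives $\rho_n^*\gtrsim\delta_{2m}$ for every fixed $m$.
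\end{proof}

\subsection{Proof of Theorem \ref{smooth} and Corollary \ref{graph}}

\begin{proof}[Proof of Theorem \ref{smooth}]
Condition on the pilot, assume that $\|\hat f-f\|_\infty\le t$, and write $A=A_{\hat f}$. Choose $2^J\asymp n^{1/(2r+d/2)}$, and put $v=F(\hat f)+A(K_Jf-\hat f)$. By (\ref{lin}), (\ref{kernel}) and (\ref{compare}),
$$\|v-F(f)\|_{\mathbb H}\lesssim t^2+2^{-Jr}\lesssim\delta_2 .$$
Let $v_1,v_2$ be obtained from $v$ by replacing $K_Jf$ with the linear estimators from two further subsamples of equal size. They are independent with mean $v$. Their covariance operator $\Gamma$ has rank $O(2^{Jd})$, and it has norm $O(1/n)$ because $f$ and $A$ are bounded. So $U=\langle v_1,v_2\rangle_{\mathbb H}$ has mean $\|v\|_{\mathbb H}^2$ and variance
$$2\langle v,\Gamma v\rangle_{\mathbb H}+\operatorname{tr}\Gamma^2\lesssim\|v\|_{\mathbb H}^2/n+2^{Jd}/n^2\lesssim\delta_2^2\|v\|_{\mathbb H}^2+\delta_2^4 .$$
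Let $b$ be a large multiple of $\delta_2$. By Chebyshev's inequality, $|U-\|v\|_{\mathbb H}^2|\le b\|v\|_{\mathbb H}+b^2$ with probability at least $1-\alpha/4$. On this event $\hat D=\sqrt{\max(U,0)}$ is within $2b$ of $\|v\|_{\mathbb H}$. Together with (\ref{pilot}) this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{graph}]
Let $\Pi$ be the orthogonal projection of $L^2$ onto the sums of functions of the clique variables. By the Hoeffding decomposition, $\Pi$ is a finite linear combination of operators that integrate out all coordinates outside a clique. It is therefore bounded on $L^\infty$. The map $F(f)=(I-\Pi)\log f$ is linearisable, with $A_gu=(I-\Pi)(u/g)$, and it vanishes on the null hypothesis.

For $f\in\Sigma(r)$, the function $g=\exp(\Pi\log f)$ is bounded above and away from zero, and $\|f-g\|_2\lesssim\|F(f)\|_2$. Hence also $|\int g-1|\lesssim\|F(f)\|_2$. So $g/\int g$ is an element of $\mathcal M(\mathcal G)$ within $C\|F(f)\|_2$ of $f$, and Theorem \ref{smooth} gives the upper bound.

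For the lower bound we use Ingster's alternatives. Take $N=h^{-d}$ cubes with $h\asymp n^{-1/(2r+d/2)}$, and let $\delta=\kappa h^r$. Put $f=1+\delta\sum_i\zeta_i\varphi_i$, with independent random signs $\zeta_i$. Here $\varphi$ is a product of $d$ nonzero smooth univariate functions, each with compact support in $(0,1)$ and integral zero. For small $\kappa$ we have $f\in\Sigma(r)$. The $\chi^2$-divergence of the mixture from the uniform law satisfies
$$1+\chi^2\le\cosh(Cn\delta^2/N)^N\le e^{C\kappa^4}.$$

It remains to check the separation. Fix all coordinates except two that are not adjacent in $\mathcal G$. As a kernel in these two, every $g\in\mathcal M(\mathcal G)$ has rank one. The kernel $f-1$ has zero marginals and norm less than one, so a best rank-one approximation to $f$ is the constant $1$. Integrating over the other coordinates gives $\|f-g\|_2\ge\|f-1\|_2\asymp\delta$.
\end{proof}

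\subsection{Proof of Theorem \ref{adapt}}

\begin{proof}
A) We invert a confidence ball of the kind constructed in \cite{RV06, BN13}. Let $\tilde f$ be the linear estimator from half of the sample at a level with $2^j\asymp n^{1/(2s+d)}$, truncated to $[1/B,B]$. Both $\Sigma(r)$ and $\Sigma(s)$ lie in a fixed ball $\Sigma(r,B')$. Apply Theorem \ref{smooth} to the other half, with $F(f)=f-\tilde f$. This gives a radius $\hat R$ such that, with probability at least $1-\alpha/4$,
$$\|f-\tilde f\|_2\le\hat R\le\|f-\tilde f\|_2+C\delta_2(r).$$
With $e$ and $L$ as in the proof of Theorem \ref{upper}, reject if $\|e(\tilde f)\|_2>L\hat R$. Under $H_0$ we have $\|e(\tilde f)\|_2\le L\|f-\tilde f\|_2$, so the type-one error is at most $\alpha/4$.

Under $H_1$ we have $\|e(\tilde f)\|_2\ge\rho-L\|f-\tilde f\|_2$. Also $E_f\|f-\tilde f\|_2\lesssim n^{-s/(2s+d)}\le\delta_2(r)$, because $s\ge2r$. By Markov's inequality, the type-two error is at most $\alpha/2$ if $\rho$ is a large multiple of $\delta_2(r)$.

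B) Let $\mu$ be a finitely supported law on the given tangents whose mean $z^*$ is transversal. Let $N=h^{-d}$ with $1/h$ an integer and $h\asymp n^{-1/(2r+d/2)}$, and let $\delta=\kappa h^r$. Choose a smooth $\psi\ge0$ with compact support in $(-1,1)^d$ such that $\sum_{i\in\mathbb Z^d}\psi(\cdot-i)=1$, and put $\psi_i(x)=\psi(x/h-i)$.

Attach to each $i\in\mathbb Z^d$ independent variables $z_i\sim\mu$ and $U_i$, the latter uniform on $[0,1]$. Call $i$ \emph{active} if $U_i$ exceeds the values at its $3^d-1$ neighbours. This has probability $3^{-d}$, and the functions $\psi_i$ with active $i$ have disjoint supports. Hence, for small $\kappa$,
$$f=y_0+\sum_{i\text{ active}}\big(\gamma_{z_i}(\delta\psi_i)-y_0\big)$$
always lies in $H_0$. The constant density $f^*=y_0+3^{-d}\delta z^*$ lies in $\Sigma(s)$ and satisfies $\dist(f^*,S)\gtrsim\delta$. Moreover $\|Ef-f^*\|_\infty\lesssim\delta^2$, and $Ef=f^*$ if the tangents are straight.

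Let $f'$ be an independent copy of $f$, and put
$$Z=\sum_c\int\frac{(f_c-f^*_c)(f'_c-f^*_c)}{f^*_c}.$$
The $\chi^2$-divergence of the null mixture from the law of the sample under $f^*$ satisfies $1+\chi^2=E(1+Z)^n\le Ee^{nZ}$. We have $EZ=O(\delta^4)$, with $EZ=0$ for straight tangents. If $r\ge d/4$ then $n\delta^4\lesssim\kappa^4$. So in both cases $nEZ\lesssim\kappa^4$.

The variable $Z$ is a sum of contributions from $N$ cubes of side $h$, each bounded by $C\delta^2/N$. Each contribution depends only on the variables at nearby lattice points. The cubes can therefore be divided into a number of classes, depending only on $d$, within each of which the contributions are independent. H\"older's inequality across the classes and Hoeffding's lemma within them give
$$Ee^{n(Z-EZ)}\le\exp(Cn^2\delta^4/N)\le\exp(C'\kappa^4).$$
Thus $\chi^2$ is as small as we wish if $\kappa$ is small, and $\delta\asymp\delta_2(r)$.
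\end{proof}

\subsection{Proof of Theorem \ref{rank}}

\begin{proof}
The upper bound in Part A follows from Proposition \ref{examples}d and Theorem \ref{upper}, and that in Part B from Theorem \ref{adapt}A.

For the lower bounds let $y_0$ be the uniform table. Choose orthonormal vectors $u_1,\dots,u_m\in\R^{k_1}$ and $v_1,\dots,v_m\in\R^{k_2}$, all orthogonal to the constant vectors. Let $V\subset\mathcal Z$ be the line
$$z(b)=\sum_{i=1}^m(b-i)\,u_iv_i^\top,\qquad b\in\R .$$
For $\tau>0$, the singular values of $y_0+\tau z(b)$ are $(k_1k_2)^{-1/2}$, the numbers $\tau|b-i|$ for $1\le i\le m$, and possibly zeros. So $z(1),\dots,z(m)$ are straight tangents, and every other point of $V$ is transversal.

A nonzero, nonnegative polynomial on a line with $m$ distinct zeros has degree at least $2m$. Theorem \ref{lower} therefore gives the lower bound in Part A for all $r>0$. If $m\ge2$, the midpoint of $z(1)$ and $z(2)$ is transversal, and Theorem \ref{adapt}B gives the lower bound in Part B.
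\end{proof}

\end{document}
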